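# Rate-optimal $\mathbb L^1$ oracle inequalities for deconvolution with ordinary smooth errors of any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density on $[0,1]$, in $\mathbb L^1$ loss, from $n$ observations with additive errors of known law and degree of ill-posedness $\beta$. We use models in which the complexity $d$ of a function bounds the number of intervals on which it lies above, or below, any other member. For $\beta<1/2$ and observations with density bounded by $M$, Marteau and Sart proved an oracle inequality with leading constant 5 and remainder of order $(Md^{1+2\beta}\log(nd)/n)^{1/2}$. Under their assumptions, we remove the logarithm, lower the constant to 3 and replace $M^{1/2}$ by $\min\{M^\beta,M^{1/2}\}$. We then treat every $\beta>0$. For a bounded target, bounded approximants and small $u=d^{1+2\beta}/n$, the remainder is of order $\sqrt u$, $\sqrt u\log(1/u)$ or $(u\log(1/u))^{1/(1+2\beta)}$, according as $\beta$ is below, equal to or above $1/2$. All three orders are optimal under a converse condition on the errors, once $d$ exceeds a constant depending on $\beta$. The constant 3 is optimal among estimators with values in the model.

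*2020 Mathematics Subject Classification.* 62G05, 62G07.
*Keywords.* Density deconvolution, oracle inequality, minimum distance estimation, minimax rates.

## 1. Introduction

Suppose that we observe
$$Y_i=X_i+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$
where the $2n$ variables on the right are independent, the $X_i$ have an unknown density $f_0$ on $\mathbb R$, and the $\varepsilon_i$ have a known density $q$. We wish to recover $f_0$ on $[0,1]$ for the loss $d_1(f,g)=\int_0^1|f-g|$. The errors are ordinary smooth of order $\beta>0$: the inverse of their characteristic function grows at most like $|t|^\beta$.

Much of the theory of this problem concerns smoothness classes, from Fan [11] to the adaptive procedures of Lepski and Willer [12]. For the distribution function, the value $\beta=1/2$ separates parametric from slower rates [8]. Below it, a Donsker theorem holds under further regularity conditions [17]. Integrated risks for multivariate distribution functions are studied in [16]. In inverse problems with white noise, del Álamo and Munk [9] estimate functions of bounded variation at rates that are optimal up to logarithms.

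A different approach starts from a model $\mathcal F$ chosen by the statistician and compares the risk with the distance from $f_0$ to $\mathcal F$. Without measurement errors, minimum distance estimators [10, 18] achieve three times this distance plus a term of order $\sqrt{d/n}$, where $d$ is a combinatorial dimension. The dimension may even be that of the approximant alone [2, 3], which is what shape constraints require. Marteau and Sart [14] brought this approach to (1). When $\beta<1/2$ and $M=\|f_0*q\|_\infty<\infty$, their main result [14, Theorem 6] gives
$$\mathbb E\,d_1(f_0,\hat f)\le 5\inf_{f\in\mathcal F}\Big\{d_1(f_0,f)+c\sqrt{\frac{M d_f^{1+2\beta}\log(nd_f)}{n}}+\frac1n\Big\},\tag{2}$$
where $c$ depends on $q$ and $d_f$ is defined in Assumption 3 below. To our knowledge, (2) is the best available bound for these models, and it has no counterpart for $\beta\ge1/2$. This excludes, for instance, exponential and Laplace errors.

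We improve (2) as follows.

- Under the same assumptions, the logarithm disappears, 5 becomes 3, and $M^{1/2}$ becomes $\min\{M^\beta,M^{1/2}\}$ (Theorem 2).
- An oracle inequality with constant 3 holds for every $\beta>0$ when $f_0$ and the approximant are bounded. The bounds need not be known. If $f_0$ is supported in $[0,1]$, it may be unbounded, with $3+\delta$ in place of 3 (Theorem 3).
- If a common bound on $f_0$ and the model is known, the condition on the model can be weakened to allow step functions with an unknown number of pieces (Theorem 4).
- The remainder takes different forms for $\beta<1/2$, $\beta=1/2$ and $\beta>1/2$. Under a converse condition on $q$, and for $d\ge 2\lceil\beta\rceil+5$, each is optimal in $(d,n)$, including its logarithmic factor (Theorem 5). No estimator with values in the model improves the constant 3 in general (Proposition 6).

Two devices lead to the upper bounds. First, we split test functions into frequency bands and measure the noise in each band in an $\mathbb L^p$ norm, instead of taking a union bound over locations. Second, for large $\beta$, we smooth the indicator of $[f>g]$ from the inside, so that the bias involves only the smaller of the bounds on $f$ and $g$.

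We write $f^\star(t)=\int e^{itx}f(x)\,dx$ and $[f>g]=\{x\in[0,1]:f(x)>g(x)\}$. Integrals without limits are over $\mathbb R$, and $Y$ has the law of $Y_1$. The letter $C$ denotes positive constants depending only on $\beta$, and $c$ denotes positive constants whose further dependence is indicated. Both may change between occurrences.

Section 2 contains the assumptions on the errors and some tools. The results are stated in Section 3, the estimators are constructed in Section 4, and the proofs are given in Section 5.

## 2. Preliminaries

### 2.1. Assumptions on the error density

The upper bounds use only the following condition on $q$. It is that of [14], without the restriction on $\beta$.

**Assumption 1.** There are $\beta,\kappa_1,\kappa_2>0$ such that, for all $t\in\mathbb R$,
$$|q^\star(t)|^{-1}\le w(t):=(\kappa_1+\kappa_2|t|^{2\beta})^{1/2}.$$

Note that $\kappa_1\ge1$ and that $w(\lambda t)\le\lambda^\beta w(t)$ for $\lambda\ge1$. The lower bounds on the rates require a converse condition. Let $\|g\|_{-\beta}^2=\int|g^\star(t)|^2(1+t^2)^{-\beta}dt$ be the squared norm of the Sobolev space $H^{-\beta}$.

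**Assumption 2.** There are $K>0$ and a density $\varphi\le1$, equal to a constant $a_0>0$ on $[0,1]$, such that every bounded $g$ vanishing outside $[1/4,3/4]$ satisfies (with $0/0=0$)
$$\int\frac{(g*q)^2}{\varphi*q}\le K\|g\|_{-\beta}^2 .\tag{3}$$

**Proposition 1.** *Assumption 2 holds if $q^\star$ is continuously differentiable and $|q^\star(t)|+|(q^\star)'(t)|=O(|t|^{-\beta})$ as $|t|\to\infty$. For the gamma density $q(x)=x^{\beta-1}e^{-x}\mathbb 1_{x>0}/\Gamma(\beta)$, it holds with $\varphi=\mathbb 1_{[0,1]}$.*

Both assumptions therefore hold for gamma errors of any shape $\beta$, and for Laplace errors with $\beta=2$.

### 2.2. The rate function

For $u>0$, let $L(u)=\log(e^2+1/u)$ and
$$\rho(u)=\begin{cases}\sqrt u&\text{if }\beta<1/2,\\ \sqrt u\,L(u)&\text{if }\beta=1/2,\\ (uL(u))^{1/(1+2\beta)}&\text{if }\beta>1/2.\end{cases}$$
For $d,B\ge1$, define
$$u(d,B)=B^{2\beta}\,\frac{\kappa_1d+\kappa_2d^{1+2\beta}}{n},\qquad r(d,B)=\rho(u(d,B)),\qquad h(d,B)=\frac{r(d,B)}{Bd}.$$
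Here $r$ will be the remainder of the oracle inequality and $h$ a bandwidth.

**Lemma 1.** *The function $\rho$ is non-decreasing, and $\rho(\lambda u)\le\sqrt\lambda\,\rho(u)$ for $\lambda\ge1$. In each variable, $r(d,B)$ is non-decreasing and $h(d,B)$ is non-increasing.*

*Suppose that $r=r(d,B)\le1$. Put $u=u(d,B)$ and $\Lambda=2+\log(1/r)$. Let $\Lambda_*=\Lambda$ if $\beta=1/2$ and $\Lambda_*=1$ otherwise. Then*
$$d/n\le u\le r^2,\qquad \Lambda\le2L(u),\qquad u\,r^{-2\beta}\Lambda\Lambda_*\le Cr.\tag{4}$$

### 2.3. Estimation of a smooth functional

For a real Schwartz function $g$, set
$$Tg(y)=\frac1{2\pi}\int e^{ity}\,\frac{g^\star(-t)}{q^\star(t)}\,dt .$$
This function is real. Fubini's theorem, Fourier inversion and Plancherel's identity give
$$\mathbb E\,Tg(Y)=\int gf_0,\qquad \|Tg\|_2^2\le\frac1{2\pi}\int|g^\star|^2w^2,\qquad\|Tg\|_\infty\le\frac1{2\pi}\int|g^\star|w.\tag{5}$$

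We use the standard Littlewood–Paley decomposition. Fix an even real Schwartz function $\chi$ with $\mathbb 1_{[-1,1]}\le\chi^\star\le\mathbb 1_{[-2,2]}$, and let $\chi_j=2^j\chi(2^j\cdot)$. For $s$ bounded and compactly supported, put
$$\Delta_0s=\chi_0*s,\qquad\Delta_js=(\chi_j-\chi_{j-1})*s\quad(j\ge1),\qquad\Phi_j=T\chi_{j+1}\quad(j\ge 0).$$
Since $\chi_{j+1}^\star=1$ on the support of $(\Delta_js)^\star$,
$$T\Delta_js=\Delta_js*\Phi_j,\qquad\int\Delta_js\,f_0=\int\Delta_js(x)\,\mathbb E\,\Phi_j(Y-x)\,dx.\tag{6}$$

## 3. Non-asymptotic risk bounds

### 3.1. Assumption and main results

A model is a non-empty set $\mathcal F$ of non-negative integrable functions that are zero outside $[0,1]$. We keep the combinatorial condition of [14].

**Assumption 3.** There are positive integers $(d_f)_{f\in\mathcal F}$ such that, for all $f,g\in\mathcal F$, the set $[f>g]$ is a union of at most $\min\{d_f,d_g\}$ intervals.

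**Theorem 2.** *Let Assumptions 1 and 3 hold with $\beta<1/2$. There is an estimator $\hat f$ with values in $\mathcal F$ such that, whenever $M=\|f_0*q\|_\infty$ is finite,*
$$\mathbb E\,d_1(f_0,\hat f)\le\inf_{f\in\mathcal F}\Big\{3d_1(f_0,f)+C\min\{M^\beta,M^{1/2}\}\sqrt{\frac{\kappa_1d_f+\kappa_2d_f^{1+2\beta}}{n}}\Big\}+\frac1n.\tag{7}$$

The estimator does not depend on $M$. For smoother errors, a bound on $f_0*q$ may not even allow uniformly consistent estimation of step functions with three pieces [14, Proposition 4]. We therefore measure the size of the approximant instead. Let
$$\tau(B)=\int(f_0-B)_+,\qquad B_0=\sup_{x\notin[0,1]}f_0(x).$$

**Theorem 3.** *Let Assumptions 1 and 3 hold with any $\beta>0$. There is an estimator $\hat f$ with values in $\mathcal F$ that has the following property. For every density $f_0$, every $f\in\mathcal F$ and every positive integer $B\ge\|f\|_\infty$ such that $r=r(d_f,B)\le1$,*
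$$\mathbb E\,d_1(f_0,\hat f)\le3d_1(f_0,f)+C(1+B_0)\,r+C\sqrt{r\,\tau(B)}.\tag{8}$$

The estimator depends neither on $B$ nor on $B_0$, and the other members of the model need not be bounded by $B$. The last term of (8) vanishes if $f_0\le B$. If $f_0$ is an arbitrary density supported in $[0,1]$, then $B_0=0$ and $\tau(B)\le d_1(f_0,f)$. Hence, for all $\delta\in(0,1]$,
$$\mathbb E\,d_1(f_0,\hat f)\le(3+\delta)\,d_1(f_0,f)+C\delta^{-1}r(d_f,B).$$
This goes beyond (2) even for $\beta<1/2$, since an arbitrarily small $\mathbb L^1$ perturbation of $f_0$ can make $M$ infinite when $q$ is unbounded.

Assumption 3 fails for the set of all step functions, because a constant is crossed arbitrarily often. The next result allows such models.

**Theorem 4.** *Let Assumption 1 hold with any $\beta>0$, and let Assumption 3 hold with $\max$ in place of $\min$. Let $B$ be a known positive integer that bounds all members of $\mathcal F$. There is an estimator $\hat f$ with values in $\mathcal F$ such that, for every density $f_0\le B$,*
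$$\mathbb E\,d_1(f_0,\hat f)\le\inf_{f\in\mathcal F}\Big\{3d_1(f_0,f)+c\,\rho\big(d_f^{1+2\beta}/n\big)\Big\},$$
*where $c$ depends only on $\beta,\kappa_1,\kappa_2,B$.*

### 3.2. Optimality

Let $\mathcal H_k$ be the set of densities bounded by 2 whose restriction to $[0,1]$ is a step function with at most $k$ pieces. Put $d_\beta=2\lceil\beta\rceil+5$.

**Theorem 5.** *Let Assumption 2 hold. For all integers $n\ge1$ and $d\ge d_\beta$, there is a finite set $\mathcal P$ of densities, bounded by 2 and equal to $\varphi$ outside $[0,1]$, such that $\{f\mathbb 1_{[0,1]}:f\in\mathcal P\}$ satisfies Assumption 3 with $d_f=d$, and*
$$\inf_{\hat f}\max_{f_0\in\mathcal P}\mathbb E\,d_1(f_0,\hat f)\ge c\min\big\{1,\rho(d^{1+2\beta}/n)\big\}.$$
*The infimum is over all estimators, and $c$ depends only on $\beta,K,a_0$. If $\beta\ne1/2$, one can take $\mathcal P\subset\mathcal H_d$.*

Thus the dependence on $(d,n)$ in Theorems 2–4 is optimal.

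The exponent $\beta$ of $M$ in (7) is also optimal, as long as $C$ depends only on $\beta$. Indeed, apply Theorem 5 to gamma errors with $\varphi=\mathbb 1_{[0,1]}$ and $n\ge d^{1+2\beta}$, and divide all variables by $d$. The minimax risk remains at least $cd^\beta\sqrt{d/n}$, while now $M\le2d$, $\kappa_1=1$ and $\kappa_2=d^{-2\beta}$. An exponent $\alpha\in[0,\beta)$ would give the upper bound $Cd^\alpha\sqrt{d/n}$, which is impossible for large $d$.

Since the remainders tend to zero with $n$, the next statement shows that 3 cannot be lowered for estimators with values in the model. This phenomenon is known for direct observations [1, 6], and we adapt that type of construction to Assumption 3.

**Proposition 6.** *For every $A<3$, there are $\delta>0$ and a finite model $\mathcal F$, bounded by 2 and satisfying Assumption 3 with $d_f=2$, with the following property. For every $n$, every error density and every estimator $\hat f$ with values in $\mathcal F$, some density $f_0\le2$ supported in $[0,1]$ satisfies $\min_{f\in\mathcal F}d_1(f_0,f)=\delta$ and $\mathbb E\,d_1(f_0,\hat f)\ge A\delta$.*

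### 3.3. Estimation of a piecewise constant density

Take for $\mathcal F$ all step functions on $[0,1]$ with values in $[0,2]$, and let $d_f$ be twice the number of pieces of $f$. Passing to a common refinement shows that Theorem 4 applies. Together with Theorem 5, it gives the following.

**Corollary 1.** *Under Assumption 1, there is a single estimator such that, for all $k\ge1$,*
$$\sup_{f_0\in\mathcal H_k}\mathbb E\,d_1(f_0,\hat f)\le c\min\{1,\rho(k^{1+2\beta}/n)\},$$
*where $c$ depends only on $\beta,\kappa_1,\kappa_2$. If Assumption 2 also holds, $\beta\ne1/2$ and $k\ge d_\beta$, this is the order of the minimax risk over $\mathcal H_k$.*

For Laplace errors and $9\le k\le(n/2)^{1/5}$, the minimax risk is thus of order $k\,(\log(n/k^5)/n)^{1/5}$. The pieces may shrink with $n$ here, in contrast with the root-$n$ results for a fixed step function in inverse regression [7]. For $\beta<1/2$ and known $k$, Theorem 2 also removes the logarithm from the bound of [14, Section 3.2], as its authors expected. At $\beta=1/2$, our lower bound uses densities that are not step functions, and we do not claim that Corollary 1 is sharp.

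### 3.4. Estimation of a unimodal or concave density

Let $\mathcal U(V)$ be the set of densities $f$ that, for some $x\in(0,1)$, are non-decreasing on $[0,x]$, non-increasing on $(x,1]$, and satisfy $x\operatorname{osc}_{[0,x]}f+(1-x)\operatorname{osc}_{(x,1]}f\le V$. Here $\operatorname{osc}$ is the supremum minus the infimum. Let $\mathcal C(V)$ be the set of densities that are concave on $[0,1]$ and whose right derivative satisfies $\operatorname{osc}_{(0,1)}f'\le V$.

**Corollary 2.** *Let Assumption 1 hold with $\beta<1/2$. There are two estimators, not depending on $V$ or $M$, whose risks are at most $cn^{-1/(2\beta+3)}$ for $f_0\in\mathcal U(V)$ and $cn^{-2/(2\beta+5)}$ for $f_0\in\mathcal C(V)$ respectively, provided that $\|f_0*q\|_\infty\le M$. The constant $c$ depends only on $\beta,\kappa_1,\kappa_2,V,M$.*

For $V\ge10$ and $M\ge2$, these rates match the lower bounds of [14, Propositions 5 and 7], under the conditions on $q$ imposed there. For $\beta\ge1/2$, Theorem 3 applies to the same models. Its remainder is a worst case over all models, however, and we do not claim that it yields the minimax rates for these two shapes.

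## 4. Estimation procedure

We may assume that $\mathcal F$ is countable. Indeed, for each integer $d$ and each $B\in\{1,2,\dots,\infty\}$, choose a countable $\mathbb L^1$-dense subset of $\{f:d_f=d,\ \|f\|_\infty\le B\}$. The bounds for the union of these subsets imply those for $\mathcal F$. Only countably many test functions are then used, and the suprema below may be restricted to them. As in [14], the procedure is theoretical, and we do not address its computation.

### 4.1. Estimators of integrals

Let $\mathcal S_d$ be the set of functions $s$ with $|s|\le\mathbb 1_{[-1,2]}$ and total variation at most $6d$. We give two estimators of $\int sf_0$.

The first is for $\beta<1/2$. Let $p$ be the smallest even integer with $1/p<1/2-\beta$. Form $p-1$ disjoint blocks of $\lfloor n/(p-1)\rfloor$ observations. Let $\hat g_j(x)$ be the median of the block averages of $\Phi_j(Y_i-x)$, with $\hat g_j=0$ if $n<p-1$. Set
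$$\hat P_1(s)=\sum_{j\ge0}\int\Delta_js\;\hat g_j,$$
with the value 0 if the series diverges. Adding medians of means across scales is an idea used in [14], and in [4] for general classes. Here the medians are taken pointwise in $x$, and the number of blocks does not grow with the scale or with $n$.

**Proposition 7.** *Under Assumption 1 with $\beta<1/2$, if $M=\|f_0*q\|_\infty<\infty$, then for all $d\ge1$,*
$$\mathbb E\sup_{s\in\mathcal S_d}\Big|\hat P_1(s)-\int sf_0\Big|\le C\min\{M^\beta,M^{1/2}\}\sqrt{u(d,1)}.$$

The second estimator is for smooth $s$ and any $\beta$:
$$\hat P_2(s)=\frac1n\sum_{i=1}^nTs(Y_i).$$
Fix a smooth density $\psi$ supported in $[-1/2,1/2]$, and let $\psi_h=h^{-1}\psi(\cdot/h)$. Let $\mathcal S_{d,h}$ be the set of smooth $s\in\mathcal S_d$ such that, for all $l\ge1$,
$$\|s^{(l)}\|_1\le6d\,h^{1-l}\|\psi^{(l-1)}\|_1,\qquad\|s^{(l)}\|_\infty\le h^{-l}\|\psi^{(l)}\|_1.\tag{9}$$
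These sets increase with $d$ and decrease with $h$.

**Proposition 8.** *Let Assumption 1 hold. Let $d,B\ge1$ satisfy $r=r(d,B)\le1$, and put $h=h(d,B)$. For every density $f_0$,*
$$\mathbb E\sup_{s\in\mathcal S_{d,h}}\Big|\hat P_2(s)-\int sf_0\Big|\le C_0\big(r+\sqrt{r\tau(B)}\big),$$
*where $C_0$ depends only on $\beta$. Moreover, $\|Ts\|_\infty\le C\sqrt{nr}$ for all $s\in\mathcal S_{d,h}$.*

### 4.2. The selection rule

We use a penalized form of the minimum distance rule, in which each candidate faces only its own comparisons, as in [3, 13]. Its ingredients are:

- a family $(f_\theta)_{\theta\in\Theta}$ in $\mathcal F$, where $\Theta$ is countable and enumerated;
- test functions $s_{\theta,\theta'}=-s_{\theta',\theta}$ with values in $[-1,1]$;
- an estimator $\hat P\in\{\hat P_1,\hat P_2\}$ and a penalty $\operatorname{pen}\ge0$.

Define the non-negative criterion
$$\gamma(\theta)=\sup_{\theta'}\Big\{\Big|\int s_{\theta,\theta'}f_\theta-\hat P(s_{\theta,\theta'})\Big|-\operatorname{pen}(\theta')\Big\}+2\operatorname{pen}(\theta).$$
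Let $\hat\theta$ be the first index with $\gamma(\hat\theta)\le\inf\gamma+1/n$, and set $\hat f=f_{\hat\theta}$. If $\Theta$ is empty, take any member of $\mathcal F$. With $s=s_{\theta,\theta'}$, write
$$b(\theta,\theta')=d_1(f_\theta,f_{\theta'})-\int s\,(f_\theta-f_{\theta'}),\qquad\nu(\theta,\theta')=\Big|\hat P(s)-\int sf_0\Big|+\int_{[0,1]^c}|s|f_0 .$$

**Lemma 2.** *For every $\theta\in\Theta$,*
$$\begin{aligned}d_1(f_0,\hat f)\le{}&3d_1(f_0,f_\theta)+3\operatorname{pen}(\theta)+1/n\\&+\sup_{\theta'}\{b(\theta,\theta')-\operatorname{pen}(\theta')\}+2\sup_{\theta'}\{\nu(\theta,\theta')-\operatorname{pen}(\theta')\}.\end{aligned}$$

### 4.3. Choice of the tests

Let $f,g\in\mathcal F$ with $f\le B$, and suppose that $I=[f>g]$ is a union of at most $d$ disjoint intervals. For $0<h\le1$, obtain $I^-$ by removing from each interval the points within $h/2$ of its ends. Define
$$s^h_{f,g}=\big(2\,\mathbb 1_{I^-}-\mathbb 1_{[-h/2,\,1+h/2]}\big)*\psi_h .$$
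The step function in parentheses is bounded by 1 and has variation at most $4d+2$. Hence $s^h_{f,g}\in\mathcal S_{d,h}$. This test vanishes outside $[-h,1+h]$ and equals $-1$ on $[0,1]\setminus I$. It equals 1 on $I$, except on a set of measure at most $2dh$. Since $0<f-g\le B$ on $I$,
$$d_1(f,g)-\int s^h_{f,g}\,(f-g)=\int_I(1-s^h_{f,g})(f-g)\le4Bdh.\tag{10}$$
No upper bound on $g$ is needed here.

*For Theorem 2*, take $\Theta=\mathcal F$, $s_{f,g}=\mathbb 1_{[f>g]}-\mathbb 1_{[g>f]}$, $\hat P=\hat P_1$ and $\operatorname{pen}=0$.

*For Theorem 3*, let $\Theta$ consist of the pairs $(f,B)$ allowed in its statement, with $f_{(f,B)}=f$. Take $\hat P=\hat P_2$ and $\operatorname{pen}=0$. Label two distinct indices $\theta=(f,B)$ and $\theta'=(g,B')$ so that $B\le B'$, breaking ties by the enumeration. Set
$$s_{\theta,\theta'}=-s_{\theta',\theta}=s^h_{f,g},\qquad h=h(\min\{d_f,d_g\},B).$$

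*For Theorem 4*, round each $d_f$ up to a power of two and let $\Theta=\{f:r(d_f,B)\le1\}$. Take $\hat P=\hat P_2$ and $\operatorname{pen}(f)=(C_0+4)\,r(d_f,B)$. If $f$ precedes $g$, set $s_{f,g}=-s_{g,f}=s^h_{f,g}$ with $h=h(\max\{d_f,d_g\},B)$.

In all three cases, $s_{\theta,\theta}=0$.

## 5. Proofs

### 5.1. Proof of Proposition 1

Here $c$ depends on $q$ and $\beta$. Let $\eta$ be smooth, supported in $[0,1]$ and equal to 1 on $[1/4,3/4]$.

For the first assertion we use a heavy-tailed reference density, as in [11, 14]: $\varphi(x)=\frac14\min\{1,x^{-2}\}$. Since $q$ gives positive mass to some bounded interval, $\varphi*q(x)\ge c/(1+x^2)$. By Plancherel's identity, the left side of (3) is at most
$$c\int\big(|g^\star q^\star|^2+|(g^\star q^\star)'|^2\big)\le c\big(\|g\|_{-\beta}^2+\|xg\|_{-\beta}^2\big).$$
Now $xg=(x\eta)g$, and multiplication by a smooth compactly supported function is bounded on $H^{-\beta}$. This proves (3).

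Consider next the gamma density, with $\varphi=\mathbb 1_{[0,1]}$. The function $g*q$ vanishes to the left of $1/4$. On $[1/4,2]$ we have $\varphi*q\ge c$, so this interval contributes at most $c\|g*q\|_2^2\le c\|g\|_{-\beta}^2$. For $y\ge2$, we have $\varphi*q(y)\ge cq(y)$, and each derivative of $x\mapsto\eta(x)q(y-x)$ is bounded by a constant times $q(y)$. The duality between $H^{-\beta}$ and $H^\beta$ gives $|g*q(y)|\le c\|g\|_{-\beta}\,q(y)$. Integrating over $y\ge2$ completes the proof. ∎

### 5.2. Proof of Lemma 1

Since $0\le-uL'(u)\le1\le L(u)/2$, the function $\rho$ is non-decreasing, and so is $r$. Let $\alpha=\min\{1/2,1/(1+2\beta)\}$. The ratio $\rho(u)/u^\alpha$ is non-increasing, which gives the bound on $\rho(\lambda u)$. The ratio $u(d,B)^\alpha/(Bd)$ is non-increasing in $d$ and $B$, because $(1+2\beta)\alpha\le1$. The product of these two ratios is $h$.

The inequality $d/n\le u$ follows from $\kappa_1,B\ge1$. The inequality $u\le r^2$ is immediate for $\beta\le1/2$, and follows from $u\le r^{1+2\beta}$ otherwise. It implies $\Lambda\le2L(u)$. Finally, $ur^{-2\beta}\Lambda\Lambda_*/r$ equals $r^{1-2\beta}\Lambda$, $\Lambda^2/L(u)^2$ or $\Lambda/L(u)$ in the three cases, and each is bounded. ∎

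### 5.3. Proof of Proposition 7

Put $\omega(x)=(1+x^2)^{-1}$ and $\ell_j=\min\{1,d2^{-j}\}$. By (5), the numbers $\sigma_j=C2^{j/2}w(2^j)$, with a suitable $C$, satisfy
$$\|\Phi_j\|_2\le\sigma_j,\qquad\|\Phi_j\|_\infty\le2^{j/2}\sigma_j\le\sigma_j\sqrt{d/\ell_j}.\tag{11}$$
Let $A_j=\sigma_j\sqrt{\ell_j/n}$. The following claim holds for all $\beta>0$.

**Claim 1.** *For $s\in\mathcal S_d$, we have $|\Delta_js|\le C\omega$ and $\|\Delta_js\|_1\le C\ell_j$. Moreover, for real $B\ge1$, $u=u(d,B)$ and $\lambda_j=2^j/(Bd)$,*
$$\sum_{j:\,\lambda_j\le1}A_j\le C\sqrt u,\qquad\text{and}\qquad A_j\le C\sqrt u\,\lambda_j^\beta,\quad B\ell_j=\lambda_j^{-1}\quad\text{if }\lambda_j>1.\tag{12}$$

*Proof.* We have $|\chi_j*s|\le\|\chi\|_1$. For $|x|\ge4$, also $|\chi_j*s(x)|\le\int_{|y|\ge|x|/2}|\chi|\le Cx^{-2}$. Thus $|\Delta_js|\le C\omega$. Since $\int\chi=1$ and $\|s(\cdot-y)-s\|_1\le6d|y|$,
$$\|s-\chi_j*s\|_1\le Cd2^{-j}.\tag{13}$$
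These two bounds give $\|\Delta_js\|_1\le C\ell_j$.

If $2^j\le d$, then $A_j\le C\sqrt u\,(2^j/d)^{1/2}$. If $2^j>d$, then
$$A_j\le C\sqrt{d/n}\;w(d)(2^j/d)^\beta=C\sqrt u\,\lambda_j^\beta .$$
Summing two geometric series proves (12). ∎

Let $e_j(x)=\hat g_j(x)-\mathbb E\,\Phi_j(Y-x)$ and $v_j(x)=\mathbb E\,\Phi_j(Y-x)^2$.

**Claim 2.** *For $k\in\{2,p\}$, we have $\mathbb E|e_j(x)|^k\le C(v_j(x)/n)^{k/2}$.*

*Proof.* If $n<p-1$, use $|e_j|\le\sqrt{v_j}$. Otherwise, let $\xi_1,\dots,\xi_{p-1}$ be the centered block averages. They are independent, with variances at most $2pv_j(x)/n$. At least $p/2$ of them have absolute value at least $|e_j(x)|$. Therefore
$$|e_j(x)|^p\le\sum_{S\subset\{1,\dots,p-1\},\ |S|=p/2}\ \prod_{i\in S}\xi_i^2 .$$
Taking expectations gives the case $k=p$. Jensen's inequality gives $k=2$. ∎

Set $B=\max\{1,M\}$ and $\mu=\min\{1,M\}$, so that $M=\mu B$. We have $v_j\le M\sigma_j^2$ and, by Fubini's theorem, $\int v_j\le\sigma_j^2$. Hence $\int\omega v_j\le\pi\mu\sigma_j^2$, and for $k\in\{2,p\}$,
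$$\mathbb E\int\omega|e_j|^k\le Cn^{-k/2}(M\sigma_j^2)^{k/2-1}\mu\sigma_j^2=C(\mu\sigma_j^2/n)^{k/2}B^{k/2-1}.$$
Hölder's inequality for the measure $|\Delta_js(x)|\,dx$ and Claim 1 yield
$$\mathbb E\sup_{s\in\mathcal S_d}\Big|\int\Delta_js\;e_j\Big|\le C\ell_j^{1-1/k}\,\mathbb E\Big(\int\omega|e_j|^k\Big)^{1/k}\le C\sqrt\mu\,A_j(B\ell_j)^{1/2-1/k}.$$
Choose $k=2$ when $\lambda_j\le1$ and $k=p$ otherwise. By (12) and the choice of $p$, the sum over $j$ is at most
$$C\sqrt{\mu\,u(d,B)}\,\Big(1+\sum_{j:\,\lambda_j>1}\lambda_j^{\beta-1/2+1/p}\Big)\le C\sqrt\mu\,B^\beta\sqrt{u(d,1)}.$$

The functions $\chi_J*s$ are uniformly bounded and converge to $s$ almost everywhere, so $\int sf_0=\sum_j\int\Delta_js\,f_0$. In view of (6), almost surely the series $\hat P_1(s)$ converges for all $s\in\mathcal S_d$, and $\hat P_1(s)-\int sf_0=\sum_j\int\Delta_js\;e_j$. Since $\sqrt\mu B^\beta=\min\{M^\beta,M^{1/2}\}$, the result follows. ∎

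### 5.4. Proof of Proposition 8

Write $\tau=\tau(B)$. We use Rosenthal's inequality in the following form, which follows from [15, Theorem 4.1]. For independent centered variables $\xi_i$ and real $k\ge2$,
$$\Big(\mathbb E\Big|\sum\xi_i\Big|^k\Big)^{1/k}\le C\sqrt k\Big(\sum\mathbb E\xi_i^2\Big)^{1/2}+Ck\Big(\sum\mathbb E|\xi_i|^k\Big)^{1/k},\tag{14}$$
with a universal constant.

**Claim 3.** *Let $\ell>0$ and $z=\min\{1,B\ell\}$. Let $\Phi$ be a real function with $\|\Phi\|_2\le\sigma$ and $\|\Phi\|_\infty\le\sigma z\sqrt{n/\ell}$. Put $W(x)=n^{-1}\sum_i\Phi(Y_i-x)-\mathbb E\,\Phi(Y-x)$. Then*
$$\mathbb E\sup_{\|a\|_\infty\le1,\ \|a\|_1\le\ell}\Big|\int aW\Big|\le C\sigma\sqrt{\ell/n}\,\Big(\sqrt{z(2+\log(1/z))}+\sqrt\tau\Big).$$

*Proof.* Introduce uniform variables $U_i$ on $[0,1]$, independent of each other and of (1), and let $G_i=\mathbb 1\{U_if_0(X_i)\le B\}$. Then $\mathbb P(G_i=0)=\tau$. The measure $\mathbb P(Y_i\in\cdot\,,G_i=1)$ has density $\min\{f_0,B\}*q\le B$. Write $W=W_1+W_0$, where $W_1$ and $W_0$ are the centered averages of $G_i\Phi(Y_i-x)$ and $(1-G_i)\Phi(Y_i-x)$. For $k\ge2$,
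$$\Big|\int aW\Big|\le\ell^{1-1/k}\|W_1\|_k+\ell^{1/2}\|W_0\|_2 .$$
Fubini's theorem gives $\mathbb E\|W_0\|_2^2\le\tau\sigma^2/n$, which handles the last term.

The function $v(x)=\mathbb E[G_1\Phi(Y_1-x)^2]$ satisfies $v\le B\sigma^2$ and $\int v\le\sigma^2$. Also $\int\mathbb E|\Phi(Y-x)|^kdx=\|\Phi\|_k^k$. Apply (14) for each $x$, raise to the power $k$ and integrate. This gives
$$\mathbb E\|W_1\|_k\le C\sqrt{k/n}\;\sigma B^{1/2-1/k}+Ck\,n^{1/k-1}\|\Phi\|_k .$$
Here $\|\Phi\|_k\le\sigma(z\sqrt{n/\ell})^{1-2/k}$. Choose $k=2+\log(1/z)$, so that $k=2$ if $B\ell\ge1$. Then
$$\ell^{1-1/k}\,\mathbb E\|W_1\|_k\le C\sigma\sqrt{\ell/n}\,\big(\sqrt k\,z^{1/2-1/k}+k\,z^{1-2/k}\big).$$
The claim follows from $z^{-1/k}\le e$ and $kz\le2$. ∎

Since $r\ge\sqrt{d/n}$ by (4), the condition on $\|\Phi\|_\infty$ in Claim 3 holds whenever
$$B\ell\ge r\qquad\text{and}\qquad\|\Phi\|_\infty\le\sigma\sqrt{d/\ell}.\tag{15}$$

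*Decomposition.* Let $J\ge0$ be the largest integer with $2^J\le1/h$ if $\beta<1/2$, and the largest with $2^J\le Bd$ if $\beta\ge1/2$. In both cases, $Bd/2\le2^J\le1/h$. Let $m=\lfloor\beta\rfloor+1$. For $s\in\mathcal S_{d,h}$, define
$$a=h\Big(1-h^2\frac{d^2}{dx^2}\Big)^ms',\qquad\Phi(y)=\frac1{2\pi}\int e^{ity}\,\frac{1-\chi^\star(2^{-J}t)}{iht\,(1+h^2t^2)^m\,q^\star(t)}\,dt .$$
The function $\Phi$ is real and does not depend on $s$. By (9), $\|a\|_\infty\le C$ and $\|a\|_1\le Cdh$. Since $a^\star(-t)=iht(1+h^2t^2)^ms^\star(-t)$, we have $T(s-\chi_J*s)=a*\Phi$. With (6), this gives
$$Ts=\sum_{j=0}^J\Delta_js*\Phi_j+a*\Phi.\tag{16}$$
By (5), the error $\hat P_2(s)-\int sf_0$ is the centered empirical average of (16). We apply Claim 3 to each term.

*The terms $j\le J$.* Condition (15) holds for $(\Phi_j,\sigma_j,\ell_j)$, by (11) and $2^j\le1/h$. Also $\lambda_j\le1/r$. By (12) and (4),
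$$\sum_{j\le J}A_j\le C\sqrt u\,r^{-\beta}\le C\sqrt r.\tag{17}$$
Indices $j\le J$ with $\lambda_j>1$ occur only when $\beta<1/2$. The total contribution of these terms is therefore at most
$$C\sqrt u\,\Big(1+\sum_{j\le J:\,\lambda_j>1}\lambda_j^{\beta-1/2}\sqrt{2+\log\lambda_j}\Big)+C\sqrt{r\tau}\le C(r+\sqrt{r\tau}).$$

*The last term.* The integrand defining $\Phi$ vanishes unless $|t|\ge2^J\ge d/2$. For such $t$,
$$w(t)\le C\Omega\,|ht|^\beta,\qquad\text{where }\ \Omega=w(d)B^\beta r^{-\beta}.$$
The substitution $y=ht$ gives
$$\|\Phi\|_2^2\le\frac{C\Omega^2}h\int_{h2^J}^\infty\frac{y^{2\beta-2}\,dy}{(1+y^2)^{2m}},\qquad\|\Phi\|_\infty\le\frac{C\Omega}h\int_0^\infty\frac{y^{\beta-1}\,dy}{(1+y^2)^m}.$$
The second integral is finite. The first is at most $C\Lambda_*$. Indeed, its lower limit is at least $1/2$ when $\beta<1/2$ and at least $r/2$ when $\beta=1/2$, and it converges at zero when $\beta>1/2$.

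We may thus take $\ell=dh$ and $\sigma=C\Omega\sqrt{\Lambda_*/h}$. Then (15) holds and $z=r$. By (4),
$$\sigma\sqrt{\ell/n}=C\sqrt{u\Lambda_*}\;r^{-\beta}\le C\sqrt{r/\Lambda}.\tag{18}$$
The contribution of this term is at most $C\sqrt{r/\Lambda}\,(\sqrt{r\Lambda}+\sqrt\tau)\le C(r+\sqrt{r\tau})$. This proves the first assertion.

For the second, apply the Cauchy–Schwarz inequality to each convolution in (16). We obtain $\|Ts\|_\infty\le C\sum_{j\le J}\sigma_j\sqrt{\ell_j}+C\sigma\sqrt\ell$, which is at most $C\sqrt{nr}$ by (17) and (18). ∎

### 5.5. Proof of Lemma 2

Let $s=s_{\theta,\hat\theta}$. Since $\hat P(-s)=-\hat P(s)$, the definition of $\gamma$ gives
$$\Big|\int sf_\theta-\hat P(s)\Big|\le\gamma(\theta)+\operatorname{pen}(\hat\theta)-2\operatorname{pen}(\theta),\qquad\Big|\int s\hat f-\hat P(s)\Big|\le\gamma(\hat\theta)+\operatorname{pen}(\theta)-2\operatorname{pen}(\hat\theta).$$
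Adding these and using $\gamma(\hat\theta)\le\gamma(\theta)+1/n$, we get
$$d_1(f_\theta,\hat f)\le b(\theta,\hat\theta)-\operatorname{pen}(\hat\theta)-\operatorname{pen}(\theta)+2\gamma(\theta)+1/n.$$
As the tests are bounded by 1,
$$\gamma(\theta)\le d_1(f_0,f_\theta)+\sup_{\theta'}\{\nu(\theta,\theta')-\operatorname{pen}(\theta')\}+2\operatorname{pen}(\theta).$$
The triangle inequality concludes the proof. ∎

### 5.6. Proofs of Theorems 2 and 3

For Theorem 2, fix $f\in\mathcal F$. By Assumption 3, all the tests $s_{f,g}$ belong to $\mathcal S_{d_f}$. They vanish outside $[0,1]$, and $b(f,g)=0$. Lemma 2 and Proposition 7 give (7).

For Theorem 3, fix $\theta=(f,B)$, and put $r=r(d_f,B)$ and $h=h(d_f,B)$. For another index $\theta'=(g,B')$, let $d_*=\min\{d_f,d_g\}$, $B_*=\min\{B,B'\}$ and $h_*=h(d_*,B_*)$. Lemma 1 gives
$$h\le h_*\le B_*d_*h_*=r(d_*,B_*)\le r.$$
Consequently, $s_{\theta,\theta'}\in\mathcal S_{d_*,h_*}\subset\mathcal S_{d_f,h}$. By (10), $b(\theta,\theta')\le4r$. Moreover,
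$$\int_{[0,1]^c}|s_{\theta,\theta'}|f_0\le2h_*B_0\le2rB_0 .$$
These bounds are uniform in $\theta'$. Lemma 2, Proposition 8 and $1/n\le r$ give (8). ∎

### 5.7. Proof of Theorem 4

Here $c$ depends on $\beta,\kappa_1,\kappa_2,B$. Write $u_d=u(d,B)$ and $r_d=r(d,B)$. We have $u_d\le cd^{1+2\beta}/n$, and hence $r_d\le c\rho(d^{1+2\beta}/n)$. By Lemma 1, rounding $d_f$ changes only the constant. Since the loss is at most $B$, it suffices to prove the bound for $f\in\Theta$.

Let $\mathcal D$ be the set of $d\in\{1,2,4,\dots\}$ with $r_d\le1$. For $d\in\mathcal D$, let $Z_d$ be the supremum in Proposition 8. As $\tau(B)=0$, we have $\mathbb EZ_d\le C_0r_d$. For $f,g\in\Theta$ and $d=\max\{d_f,d_g\}$,
$$b(f,g)\le4r_d,\qquad\nu(f,g)\le Z_d+2r_d,\qquad\operatorname{pen}(f)+\operatorname{pen}(g)\ge(C_0+4)r_d .$$
Lemma 2 therefore gives
$$d_1(f_0,\hat f)\le3d_1(f_0,f)+6\operatorname{pen}(f)+2\sum_{d\in\mathcal D}(Z_d-\mathbb EZ_d-r_d)_++1/n.$$
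Since $(x-r)_+\le x^2/(4r)$ and $n^{-1/2}\le\rho(1/n)$, it remains to show that
$$\sum_{d\in\mathcal D}\operatorname{Var}(Z_d)/r_d\le c\rho(1/n).\tag{19}$$

**Claim 4.** *Let $L_d=1$ if $\beta<1/2$ and $L_d=L(u_d)$ otherwise. For $d\in\mathcal D$, $h=h(d,B)$ and $s\in\mathcal S_{d,h}$, we have $\|Ts\|_2^2/n\le c\,r_d^2/(dL_d)$.*

*Proof.* By (13) and the boundedness of $s-\chi_j*s$, we have $\|s-\chi_j*s\|_2^2\le Cd2^{-j}$. By (9), $\|s^{(m)}\|_2^2\le Cdh^{1-2m}$, where $m=\lfloor\beta\rfloor+1$. Plancherel's identity then gives
$$\int_{|t|\ge2^{j+1}}|s^\star|^2\le Cd2^{-j}\min\{1,(2^jh)^{1-2m}\}.$$
In (5), use $\|s\|_2^2\le3$ for $|t|\le4d$, and this bound on the remaining dyadic bands:
$$\frac{\|Ts\|_2^2}n\le\frac{Cu_d}d\Big(1+\sum_{j:\,2^j>d}(2^j/d)^{2\beta-1}\min\{1,(2^jh)^{1-2m}\}\Big).$$
Recall that $dh=r_d/B$. The expression in parentheses is at most $c$ if $\beta<1/2$, at most $cL(u_d)$ if $\beta=1/2$ (by (4)), and at most $c\,r_d^{1-2\beta}$ if $\beta>1/2$. The definition of $\rho$ gives the claim in each case. ∎

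We use a standard variance bound [5, Chapter 11]. Let $Z$ be the supremum of the absolute centered empirical averages over a countable class of functions bounded by $b$, with variances at most $v$. Then $\operatorname{Var}Z\le C(v+b\,\mathbb EZ)/n$, with a universal constant.

Here $\operatorname{Var}Ts(Y)\le B\|Ts\|_2^2$, and Proposition 8 allows $b=C\sqrt{nr_d}$. Thus
$$\frac{\operatorname{Var}Z_d}{r_d}\le c\,\frac{r_d}{dL_d}+C\sqrt{\frac{r_d}n}.$$
Since $u_{2d}\ge2u_d$, the $i$-th largest element $d$ of $\mathcal D$ satisfies $u_d\le2^{1-i}$ and $L(u_d)\ge i/2$. In particular, $\sum_{d\in\mathcal D}\sqrt{r_d}\le C$ and $|\mathcal D|\le2L(1/n)$. For this element,
$$\frac{r_d}{dL_d}\le\begin{cases}cn^{-1/2}d^{\beta-1/2}&\text{if }\beta<1/2,\\ cn^{-1/2}&\text{if }\beta=1/2,\\ cn^{-1/(1+2\beta)}\,i^{-2\beta/(1+2\beta)}&\text{if }\beta>1/2.\end{cases}$$
In each case, the sum over $\mathcal D$ is at most $c\rho(1/n)$. This proves (19). ∎

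### 5.8. Proof of Theorem 5

Here $c$ depends on $\beta,K,a_0$. Set
$$D=\min\{\lfloor d/d_\beta\rfloor,\lfloor n^{1/(1+2\beta)}\rfloor\},\qquad u=D^{1+2\beta}/n\le1.$$
By Lemma 1, it suffices to bound the risk from below by $c\rho(u)$.

Let $N\ge2$ be an integer, let $0<a\le a_0$, and let $H$ be a function with $|H|\le\mathbb 1_{[0,1)}$ and $\int H=0$. Split $[1/4,3/4)$ into $D$ equal cells, and each cell into $N$ slots of length $h=1/(2DN)$. In cell $i$, choose a slot, with left endpoint $x_i$, and a sign $\epsilon_i$. Let $\mathcal P$ consist of all the resulting densities
$$\varphi+g,\qquad g=a\sum_{i=1}^D\epsilon_iH\Big(\frac{\cdot-x_i}h\Big).$$
They are bounded by 2. Put $Q=\int|H^\star(t)|^2|t|^{-2\beta}dt$.

**Claim 5.** *If $4Ka^2Q\le uN^{1+2\beta}\log(2N)$, then the minimax risk over $\mathcal P$ is at least $a\|H\|_1/(8N)$.*

*Proof.* Draw the labels $\zeta_i=(x_i,\epsilon_i)$ independently and uniformly. Let $\mathbf Y=(Y_1,\dots,Y_n)$, and denote mutual information by $\mathrm I$. By independence of the labels, $\sum_i\mathrm I(\zeta_i;\mathbf Y)\le\mathrm I(\zeta;\mathbf Y)$. The latter is at most the average Kullback–Leibler divergence from the conditional law of $\mathbf Y$ to $(\varphi*q)^{\otimes n}$. Bound the divergence for one observation by the $\chi^2$ divergence, and use (3). The independent signs cancel the cross terms, so
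$$\sum_i\mathrm I(\zeta_i;\mathbf Y)\le nK\,\mathbb E\|g\|_{-\beta}^2\le nKDa^2h^{1+2\beta}Q\le\frac D4\log(2N).$$
By Fano's inequality, any guess of $\zeta_i$ is wrong with probability at least $1-(\mathrm I(\zeta_i;\mathbf Y)+\log2)/\log(2N)$. Since $N\ge2$, the expected number of wrong guesses is at least $D/4$.

In each cell, the $2N$ possible restrictions are at mutual $\mathbb L^1$ distance $2ah\|H\|_1$. Given $\hat f$, guess the label of the closest one. A wrong guess implies a loss of at least $ah\|H\|_1$ on the cell. The Bayes risk is thus at least $Dah\|H\|_1/4$. ∎

*The case $\beta\ne1/2$.* Let $m=\lceil\beta\rceil$ and
$$H=2^{-m}\sum_{l=0}^m(-1)^l\binom ml\,\mathbb 1_{[l/(m+1),\,(l+1)/(m+1))}.$$
This is an $m$-th order difference of an indicator. Hence $|H^\star(t)|\le C\min\{|t|^m,|t|^{-1}\}$ and $Q\le C$. Also $\|H\|_1=1/(m+1)$.

If $\beta<1/2$, take $N=2$ and $a=c\sqrt u$ with $c$ small. Claim 5 gives the bound $c\sqrt u$.

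If $\beta>1/2$, take $N=1+\lceil1/\rho(u)\rceil$. As $u\le1$, we have $N\le C/\rho(u)$ and $\log(2N)\ge L(u)/C$. Therefore
$$uN^{1+2\beta}\log(2N)\ge\log(2N)/L(u)\ge1/C .$$
We can take for $a$ a small constant, and Claim 5 gives $c/N\ge c\rho(u)$.

*The case $\beta=1/2$.* Take $N=\lceil2u^{-1/4}\rceil$ and
$$H(x)=\frac{\mathbb 1\{1/N\le|2x-1|<1\}}{N(2x-1)}.$$
Then $\|H\|_1=(\log N)/N$ and
$$|H^\star(t)|=\frac1N\Big|\int_{t/(2N)}^{t/2}\frac{\sin y}y\,dy\Big|\le\frac CN\min\Big\{|t|,1,\frac N{|t|}\Big\}.$$
Hence $Q\le CN^{-2}\log(2N)$. Since $uN^4\ge1$, the condition of Claim 5 holds for a small constant $a$. The risk is at least $cN^{-2}\log N\ge c\sqrt u\,L(u)$.

*The model.* In every case, $[H>0]$ and $[H<0]$ are unions of at most $m+1$ intervals, with $m=\lceil\beta\rceil$. For $f_1,f_2\in\mathcal P$, the set $[f_1>f_2]$ is therefore a union of at most $2(m+1)D\le d$ intervals. If $\beta\ne1/2$, each member of $\mathcal P$ has at most $(m+3)D+2\le d$ constant pieces on $[0,1]$. ∎

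### 5.9. Proof of Proposition 6

Choose an integer $m\ge2$ and $a\in(0,1)$ such that $(1-1/m)(1+2/(1+a))>A$. Split $[0,1)$ into $m$ equal cells. Let $s_i$ equal 1 on the left half of cell $i$, $-1$ on its right half and 0 elsewhere. The densities $g_i=\mathbb 1_{[0,1]}+as_i$ form a model with $d_f=2$.

For $N$ a multiple of $2m$, let $E_N$ be the set of $x$ such that the fractional part of $Nx$ is less than $a/(1+a)$. The function
$$f_{i,N}=g_i-(1+a)s_i\mathbb 1_{E_N}$$
is a density bounded by 2. With $\delta=a/m$, direct integration gives
$$d_1(f_{i,N},g_i)=\delta,\qquad d_1(f_{i,N},g_l)=\Big(1+\frac2{1+a}\Big)\delta\quad(l\ne i).$$
As $N\to\infty$, $f_{i,N}$ converges to $\mathbb 1_{[0,1]}$ in the weak-$*$ topology of $\mathbb L^\infty$. Thus $f_{i,N}*q\to\mathbb 1_{[0,1]}*q$ pointwise, and in $\mathbb L^1$ by Scheffé's lemma. For fixed $n$, the laws of the sample converge in total variation.

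Under $f_0=\mathbb 1_{[0,1]}$, some $g_i$ is selected with probability at most $1/m$. For this $i$, the limit of the risk at $f_{i,N}$ is at least $(1-1/m)(1+2/(1+a))\delta>A\delta$. ∎

### 5.10. Proof of Corollary 2

As in [2, 14], we use two models: the non-negative unimodal step functions, and the non-negative concave piecewise affine functions. In either model, the intersections of $[g>f]$ and $[g\ge f]$ with a piece of $f$ are intervals. Assumption 3 thus holds with $d_f$ equal to twice the number of pieces.

For $f_0\in\mathcal U(V)$, split each of $[0,x]$ and $(x,1]$ into $k$ equal intervals, and replace $f_0$ by its infimum on each. The $d_1$ error is at most $V/k$. For $f_0\in\mathcal C(V)$, interpolate its continuous version on $[0,1]$ linearly at $k+1$ equally spaced points. The error is at most $V/k^2$.

Theorem 2 bounds the risk by $c(k^{-l}+k^{1/2+\beta}n^{-1/2})$, with $l=1$ and $l=2$ respectively. Take $k=\lceil n^{1/(2\beta+2l+1)}\rceil$. ∎
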